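# A minimum principle for optimal control problems with incommensurate delays in regular mixed control–state inequality constraints

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49K21, 49K15, 34K35.

*Key words and phrases.* Retarded optimal control, incommensurate delays, mixed constraints with delayed controls, pure state constraints, bounded multipliers, minimum principle.

**Abstract.** We study optimal control problems on a fixed interval with continuously differentiable data and finitely many constant delays, which may be arbitrary positive real numbers. The mixed inequality constraints may contain all delayed states and controls, and pure state constraints are admitted. Under a uniform Mangasarian–Fromovitz condition, a minimum principle is proved in which the multiplier of the mixed constraints is essentially bounded. The minimum condition compares the optimal control with all its regular summable modifications along an orbit of the control delays. For Pontryagin minima and regular comparison controls, the integral form of this condition holds for all problems on all intervals if and only if the control delays entering the mixed constraints are commensurate. For two incommensurate delays $s,s'$ in the constraints, it holds for all problems on a given interval exactly when that interval is shorter than $s+s'$. Analytical examples show the role of the hypotheses.

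## 1 Introduction

Göllmann, Kern and Maurer [11, Theorem 4.2] derived a minimum principle for problems with a state delay $r$, a control delay $s$ and a mixed constraint $C(t,x(t),u(t))\le 0$ satisfying a rank condition. They assume that $r/s$ is rational. This allows them to stack the problem into an undelayed one by the transformation in Guinn [13], which Boccia and Vinter [4] trace back to Warga. Göllmann and Maurer [12] extended the result to several commensurate delays. Tsintsadze [19] treated classes of linear problems with delays and mixed constraints.

Incommensurate delays are well understood when mixed constraints are absent. Matveev [14] obtained a maximum principle with pure state constraints; see also Arutyunov and Mardanov [1]. Using ideas of Warga and Zhu [21], Boccia and Vinter [4] proved a nonsmooth principle with an integral Weierstrass condition, and Vinter [20] added pure state constraints. The integral condition is stronger than the usual pointwise one [4, 15].

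Mixed constraints, in turn, are well understood when delays are absent; see Dmitruk [7], Clarke and de Pinho [5], and Boccia, de Pinho and Vinter [3]. Dmitruk and Osmolovskii [8] treat weak minima for integral equations with mixed constraints. We know of no minimum principle for nonlinear problems whose mixed constraints couple control values at incommensurate times.

Such constraints link the values of the control along orbits that may be infinite and dense in the time interval. Stacking is then unavailable, and the multiplier can no longer be estimated at each instant separately. It may also be impossible to change the control at finitely many points of an orbit without violating a constraint (Example 6.1).

Our first aim is a minimum principle for this situation (Theorem 4.2). It improves on [11] in the following respects.

* There is no arithmetic condition on the delays.
* The mixed constraints may contain every delayed state and control. Pure state constraints, whose treatment is left open in [11], are included.
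* The rank condition, read uniformly along the optimal pair, is weakened to a uniform Mangasarian–Fromovitz condition involving all control arguments together. The multiplier of the mixed constraints still belongs to $\mathcal L^\infty$.
* The minimum condition admits regular summable changes of the control at infinitely many points of an orbit. Example 6.1 shows that this is strictly stronger than admitting finitely many.

Our second aim is to decide when the integral condition of [4, 20] persists under mixed constraints (Theorems 5.1 and 5.2). For this condition, commensurability of the control delays in the constraints turns out to be essential. Unlike [4, 20], we work with continuously differentiable data.

Several tools are borrowed. The separation argument follows Dubovitskii and Milyutin [9], and rapidly switching variations are classical; cf. [7, 21]. Slowly varying exponential weights go back to Combes and Thomas [6]. Minimizing a formal sum along an orbit is the notion of minimal configuration used by Aubry and Le Daeron [2]. The length $s+s'$ is the threshold in the periodicity theorem of Fine and Wilf [10].

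Section 2 states the problem. Section 3 introduces the regularity condition, orbits and weights. The minimum principle is proved in Section 4, and its integral form is studied in Section 5. Section 6 contains three examples.

## 2 Optimal control problems with delays in the dynamics and in the constraints

Let $I=[a,b]$, and let $0=r_0<\dots<r_{d'}$ and $0=s_0<\dots<s_d$ be real numbers. For states $x(t)\in\mathbb R^n$, controls $u(t)\in\mathbb R^m$ and their variations we write
$$x[t]=(x(t-r_0),\dots,x(t-r_{d'})),\qquad u[t]=(u(t-s_0),\dots,u(t-s_d)).$$
The corresponding variables are $X=(x_0,\dots,x_{d'})$ and $U=(u_0,\dots,u_d)$. Problem (P) is to
$$\text{minimize}\quad J(u,x)=g(x(b))+\int_a^b L(t,x[t],u[t])\,dt \tag{1}$$
subject to
$$\dot x(t)=f(t,x[t],u[t])\quad\text{a.e. on } I, \tag{2}$$
$$x=\varphi\ \text{ on }[a-r_{d'},a],\qquad u=\psi\ \text{ on }[a-s_d,a), \tag{3}$$
$$w(x(b))=0, \tag{4}$$
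$$C(t,x[t],u[t])\le 0\quad\text{a.e. on } I, \tag{5}$$
$$S(t,x(t))\le0\quad\text{on } I, \tag{6}$$
$$u(t)\in\mathbb U:=\mathbb R^{m_1}\times\Omega\quad\text{on } I. \tag{7}$$
Here $\Omega\subset\mathbb R^{m-m_1}$ is any nonempty set, and $w,C,S$ take values in $\mathbb R^q,\mathbb R^p,\mathbb R^l$. Each of (4)–(7) may be absent. The problem of [11] has $d,d'\le 1$, $l=0$, $\mathbb U=\mathbb R^m$ and no delays in $C$.

We assume the following throughout.

* The functions $g,w$ are $C^1$, the functions $S,S_x,\varphi$ are continuous, and $\psi$ is bounded and Borel.
* The functions $L,f,C$ are Borel, and they are differentiable in $(X,U)$. On each bounded set they and their derivatives are bounded, and the derivatives have a modulus of continuity in $(X,U)$ independent of $t$.

A *control* is a bounded Borel function $u:I\to\mathbb U$, extended by $\psi$. A *direction* is a bounded Borel function $v:I\to\mathbb V:=\mathbb R^{m_1}\times\{0\}$, extended by zero to $\mathbb R$. A control $u$ and a state $x\in\mathcal W^{1,\infty}$ form an *admissible pair* if (2)–(7) hold.

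An admissible pair $(\hat u,\hat x)$ is a *minimum of radius* $R\in(0,\infty]$ if for each $R'<R$ there is $\delta>0$ such that $J(u,x)\ge J(\hat u,\hat x)$ for all admissible pairs with
$$\|u-\hat u\|_\infty\le R',\qquad \|u-\hat u\|_1+\|x-\hat x\|_\infty\le\delta .$$
A weak minimum has some positive radius. The case $R=\infty$ is that of a Pontryagin minimum [16], which includes strong and global minima.

With $*$ denoting transposition, the Hamiltonian and the augmented Hamiltonian are
$$H(t,X,U,\lambda_0,\lambda)=\lambda_0L(t,X,U)+\lambda^*f(t,X,U),\qquad \mathcal H=H+\mu^*C(t,X,U). \tag{8}$$
A hat, as in $\hat C_U(t)$, means evaluation along a fixed admissible pair $(\hat u,\hat x)$ and its multipliers. The derivatives $g_x,w_x$ are taken at $\hat x(b)$. We abbreviate
$$c(t,U)=C(t,\hat x[t],U),\qquad H(t,U)=H(t,\hat x[t],U,\lambda_0,\lambda(t)).$$
We use the maximum norm $|\cdot|$ for vectors. Vector inequalities hold componentwise, and a scalar in such an inequality stands for a vector with equal components. The indicator of a set $E$ is $\chi_E$, and $K$ denotes constants that may change from line to line.

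## 3 Regularity of the mixed constraints, orbits and weights

**Definition 3.1.** A control $u$ is *feasible* if $c(t,u[t])\le0$ a.e. It is *strictly feasible* if $c(t,u[t])\le-\varepsilon$ a.e. for some $\varepsilon>0$. It is *regular* if it is feasible and there are a direction $v$ and $\varepsilon>0$ with
$$c(t,u[t])+c_U(t,u[t])\,v[t]\le-\varepsilon\quad\text{a.e. on } I. \tag{9}$$

These notions refer only to the mixed constraint along $\hat x$. Condition (9) is the Mangasarian–Fromovitz condition in $\mathcal L^\infty$, in the form given by Robinson [17]. A stronger condition on $\hat u$ uses only the undelayed control argument: there are a direction $v_0$ and $\varepsilon>0$ with
$$\hat C(t)+\hat C_{u_0}(t)\,v_0(t)\le-\varepsilon\quad\text{a.e. on } I. \tag{10}$$

For $y\in\mathcal L^1(I,\mathbb R^n)$ let $z=Zy$ solve
$$\dot z(t)=\hat f_X(t)\,z[t]+y(t),\qquad z(t)=0\ \text{ for } t\le a. \tag{11}$$
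By Gronwall's lemma, $Z$ maps $\mathcal L^1$ boundedly into the continuous functions.

**Proposition 3.2.**

(a) *Let $\mathbb U=\mathbb R^m$, and let $C,C_{u_0}$ be continuous. Suppose that the $u_0$-gradients of the active components of $C$ are linearly independent at each point of a compact set containing $(t,\hat x[t],\hat u[t])$ for a.e. $t$. Then (10) holds.*

(b) *If (10) holds, then $\hat u$ is regular. Moreover, there are a direction $v$ and $\varepsilon'>0$ such that $z=Z(\hat f_Uv[\cdot])$ satisfies $\hat C+\hat C_Xz[\cdot]+\hat C_Uv[\cdot]\le-\varepsilon'$ a.e.*

*Proof.* (a) Intersect the compact set with $\{C\le0\}$. At each point of the intersection, independence and scaling give a vector $v_0$ with $C+C_{u_0}v_0<0$. This inequality persists nearby with a uniform margin. A finite subcover yields a direction with finitely many values that satisfies (10).

(b) Put $\rho(t)=e^{\kappa(t-b)}$ and $v=\rho v_0$. Since $\hat C\le\rho\hat C$ on $I$,
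$$\hat C(t)+\hat C_U(t)v[t]\le(-\varepsilon+Ke^{-\kappa s_1})\rho(t),$$
where the last term is absent if $d=0$. By (11), the number $M=\max_I|z|/\rho$ satisfies $M\le K(M+1)/\kappa$. Hence $|z[t]|\le K\rho(t)/\kappa$ for large $\kappa$. Both claims follow by taking $\kappa$ large. □

Thus the rank condition of [11], imposed on the closure of the graph of the optimal pair, implies regularity.

Let $\Gamma=\mathbb Zs_1+\dots+\mathbb Zs_d\subset\mathbb R$. This is a free abelian group of some rank $k\ge0$. Fix a basis, and let $n_0\ge1$ be an integer bounding the absolute values of the coordinates of all $s_j$. Let $|\gamma|_\Gamma$ be the largest absolute coordinate of $\gamma$ divided by $n_0$, so that $|s_j|_\Gamma\le1$. For $N\in\mathbb N$, the ball $B_N=\{|\gamma|_\Gamma\le N\}$ has $(2n_0N+1)^k$ elements. Consequently, for every $\eta>0$,
$$\sum_{\gamma\in\Gamma}e^{-\eta|\gamma|_\Gamma}<\infty,\qquad \sum_{\gamma\notin B_{N-1}}e^{-\eta(|\gamma|_\Gamma-N)}=o(\#B_{N-1})\quad(N\to\infty). \tag{12}$$
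Indeed, the second sum is $O(N^{k-1})$ if $k\ge1$ and is empty if $k=0$.

The *orbit* of $\tau\in\mathbb R$ is $O(\tau)=(\tau+\Gamma)\cap I$. As $\Gamma$ is countable, a statement that holds a.e. on $I$ holds at every point of $O(\tau)$ for a.e. $\tau$.

A *configuration* is a bounded function $\omega:O(\tau)\to\mathbb U$, extended by $\psi$ to the left of $a$. It is *regular* if there are $\varepsilon>0$ and a bounded $v:O(\tau)\to\mathbb V$, extended by zero, such that
$$c(t,\omega[t])\le0\quad\text{and}\quad c(t,\omega[t])+c_U(t,\omega[t])\,v[t]\le-\varepsilon\qquad\text{for all }t\in O(\tau).$$
It is a *summable modification* of $\hat u$ if $\sum_{t\in O(\tau)}|\omega(t)-\hat u(t)|<\infty$.

A function $\rho\ge0$ on $\mathbb R$, or on a coset of $\Gamma$, is *$\eta$-slow* if
$$e^{-\eta}\rho(t)\le\rho(t-s_j)\le e^\eta\rho(t)\quad\text{for all }t\text{ and }j.$$
Convergent sums of $\eta$-slow functions are $\eta$-slow. For a bounded function $Q\ge0$ on $\mathbb R$ or on $\Gamma$ put
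$$(W_\eta Q)(t)=\sum_{\gamma\in\Gamma}e^{-\eta|\gamma|_\Gamma}\,Q(t-\gamma). \tag{13}$$
Then $W_\eta Q$ is $\eta$-slow and $W_\eta Q\ge Q$. By (12), $W_\eta$ is bounded in the supremum norm, in $\mathcal L^1(\mathbb R)$ and in $\ell^1(\Gamma)$.

The next lemma shows that (9) survives multiplication of the direction by a slow weight.

**Lemma 3.3.** *Given $K_0,\varepsilon>0$, there are $\eta>0$ and $\theta\in(0,\frac12]$ with the following property. Let $t\in I$, $|U|\le K_0$, $|v[t]|\le K_0$ and $c(t,U)+c_U(t,U)v[t]\le-\varepsilon$. Then every $\eta$-slow $\rho$ satisfies*
$$\rho(t)\,c(t,U)+c_U(t,U)\,(\rho v)[t]\le-\tfrac34\varepsilon\rho(t), \tag{14}$$
*and, if $\rho(t)\le\theta$,*
$$c\big(t,U+(\rho v)[t]\big)\le(1-\rho(t))\,c(t,U)-\tfrac12\varepsilon\rho(t). \tag{15}$$

*Proof.* We have $|(\rho v)[t]-\rho(t)v[t]|\le(e^\eta-1)K_0\rho(t)$. This gives (14) for small $\eta$. The first order Taylor remainder of $c(t,\cdot)$ at $U$ with increment $(\rho v)[t]$ is $o(\rho(t))$, uniformly in $t$ and $U$. For small $\theta$ it is at most $\varepsilon\rho(t)/4$, and (15) follows from (14). □

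## 4 Necessary optimality conditions for arbitrary constant delays

**Assumption 4.1 (Regularity).** The control $\hat u$ is regular.

We fix $\hat v,\hat\varepsilon$ as in (9), and we let $\hat\eta,\hat\theta$ be the corresponding constants of Lemma 3.3.

**Theorem 4.2 (Minimum principle for problem (P)).** *Let $(\hat u,\hat x)$ be a minimum of radius $R\in(0,\infty]$ satisfying Assumption 4.1. Then there exist $\lambda_0\ge0$, $\nu\in\mathbb R^q$, a function $\lambda:I\to\mathbb R^n$ of bounded variation, a function $\mu\in\mathcal L^\infty(I,\mathbb R^p)$ and an $\mathbb R^l$-valued Borel measure $\zeta$ on $I$ with the following properties.*

(i) *Adjoint equation and transversality: for $t\in I$,*
$$\lambda(t)^*=\lambda_0g_x+\nu^*w_x+\int_t^b\sum_{i=0}^{d'}\chi_{[a,b-r_i]}(t')\,\hat{\mathcal H}_{x_i}(t'+r_i)\,dt'+\int_{[t,b]}d\zeta^*\,\hat S_x . \tag{16}$$

(ii) *Local minimum condition: for a.e. $t\in I$ and all $v\in\mathbb V$,*
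$$\sum_{j=0}^d\chi_{[a,b-s_j]}(t)\,\hat{\mathcal H}_{u_j}(t+s_j)\,v=0. \tag{17}$$

(iii) *Minimum condition on orbits: for a.e. $\tau$, every regular summable modification $\omega$ of $\hat u$ on $O(\tau)$ with $\sup|\omega-\hat u|<R$ satisfies*
$$\sum_{t\in O(\tau)}\big(H(t,\omega[t])-H(t,\hat u[t])\big)\ge0. \tag{18}$$

(iv) *Signs and complementarity:*
$$\mu\ge0,\quad \mu^*\hat C=0\ \text{ a.e.},\qquad \zeta\ge0,\quad\int_Id\zeta^*\,\hat S=0. \tag{19}$$

(v) *Nontriviality and multiplier bound:*
$$(\lambda_0,\lambda,\nu,\zeta)\ne0,\qquad\|\mu\|_\infty\le K(\lambda_0+\|\lambda\|_\infty), \tag{20}$$
*where $K$ depends only on the data and on $\hat u,\hat x,\hat v,\hat\varepsilon$. If (10) holds, then $(\lambda_0,\nu,\zeta)\ne0$.*

The series (18) converges absolutely, because $H(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. If there are no pure state constraints, then $\lambda\in\mathcal W^{1,\infty}$, and (16) is the advanced differential equation with terminal condition found in [11].

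For the proof we may assume $L=0$. To achieve this, adjoin a state with derivative $L$ and initial value $0$, and add its final value to $g$. By (16), its adjoint variable is the constant $\lambda_0$.

We first construct variations. Each consists of a finite core, on which the control takes prescribed values, and a summable tail along $\hat v$, which keeps the remaining constraints satisfied.

A *profile* $(F,h,\rho)$ consists of a finite set $F\subset\Gamma$, a map $h:F\to\mathbb U$ and a summable $\hat\eta$-slow function $\rho$ on $\Gamma$ with $\sup\rho<\hat\theta$. Put $G=F+\{s_0,\dots,s_d\}$ and
$$\pi(\tau,\gamma)=\begin{cases}0,&\tau+\gamma\notin I,\\ h(\gamma)-\hat u(\tau+\gamma),&\tau+\gamma\in I,\ \gamma\in F,\\ \rho(\gamma)\,\hat v(\tau+\gamma),&\tau+\gamma\in I,\ \gamma\notin F,\end{cases}\qquad \Pi(\tau,\gamma)=\big(\pi(\tau,\gamma-s_j)\big)_{j=0}^d .$$

A *needle* is a profile together with a Borel set $A\subset I$, possibly empty, such that for some $\delta>0$, some $R'<R$ and all $\tau\in A$,
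$$c\big(\tau+\gamma,\hat u[\tau+\gamma]+\Pi(\tau,\gamma)\big)\le-\delta\quad(\gamma\in G,\ \tau+\gamma\in I),\qquad \sup_\gamma|\pi(\tau,\gamma)|\le R'. \tag{21}$$

For $t=\tau+\gamma\in I$ let
$$\Delta(\tau,\gamma)=f\big(t,\hat x[t],\hat u[t]+\Pi(\tau,\gamma)\big)-\hat f(t),$$
and let $\Delta(\tau,\gamma)=0$ if $\tau+\gamma\notin I$. Both $|\Pi|$ and $|\Delta|$ are bounded by the summable function $K(\chi_G+\rho)$ of $\gamma$. The *effect* of the needle is the bounded function
$$\Phi(t)=\sum_{\gamma\in\Gamma}\chi_A(t-\gamma)\,\Delta(t-\gamma,\gamma).$$

**Lemma 4.3.** *Let $\ell\ge1$ needles with effects $\Phi_1,\dots,\Phi_\ell$ be given. Let $\mathcal Q$ be a set of pairs $(v,\beta)$, with uniformly bounded directions $v$ and with $\beta\in[0,1]^\ell$. Suppose that for some $\sigma>0$ and all $(v,\beta)\in\mathcal Q$ the function $z=Z(\hat f_Uv[\cdot]+\sum_i\beta_i\Phi_i)$ satisfies*
$$\hat C(t)+\hat C_X(t)z[t]+\hat C_U(t)v[t]\le-\sigma\quad\text{a.e.} \tag{22}$$
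*Then there is $R''<R$ such that, for all small $\alpha>0$ and all $(v,\beta)\in\mathcal Q$, some pair $(u^\alpha,x^\alpha)$ satisfies (2), (3), (5), (7) and*
$$\|u^\alpha-\hat u\|_\infty\le R'',\qquad\|u^\alpha-\hat u\|_1=O(\alpha),\qquad\|x^\alpha-\hat x-\alpha z\|_\infty=o(\alpha),$$
*uniformly on $\mathcal Q$. For fixed $\alpha$, the point $x^\alpha(b)$ depends continuously on $(v,\beta)\in\mathcal Q\subset\mathcal L^\infty\times\mathbb R^\ell$.*

*Proof.* The data of the $i$th needle carry the index $i$. Let $M(\gamma)$ be a common summable majorant of all $|\Pi_i|$, $|\Delta_i|$ and $\rho_i$.

*1. Placing the needles.* Choose integers $N=N(\alpha)$ that tend to infinity as $\alpha\to0$ and satisfy $2\ell\alpha\,\#B_{2N}<1$. For small $\alpha$ all $G_i$ lie in $B_N$. For $\xi\ge1$ put
$$E_i=\{\tau\in A_i:\ \xi\tau\bmod1\in[(i-1)\alpha,(i-1+\beta_i)\alpha)\}.$$
These sets are disjoint and have measure at most $(b-a+2)\alpha$.

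For $\gamma\ne0$, the set of $\xi$ with $\operatorname{dist}(\xi\gamma,\mathbb Z)<\ell\alpha$ is periodic with density $2\ell\alpha$. By the choice of $N$, there are arbitrarily large $\xi$ with $\operatorname{dist}(\xi\gamma,\mathbb Z)\ge\ell\alpha$ for all $\gamma\in B_{2N}\setminus\{0\}$. For such $\xi$,
$$\text{each }t\in\mathbb R\text{ has at most one pair }(i,\gamma)\text{ with }\gamma\in B_N\text{ and }t-\gamma\in E_i. \tag{23}$$
Indeed, two pairs $(i,\gamma),(i',\gamma')$ give $\operatorname{dist}(\xi(\gamma-\gamma'),\mathbb Z)<\ell\alpha$. Hence $\gamma=\gamma'$, and then $i=i'$.

For fixed $\alpha$ and integrable $\Psi$, we have
$$\int_{-\infty}^t(\chi_{E_i}-\alpha\beta_i\chi_{A_i})\Psi\,d\tau\to0\quad(\xi\to\infty),$$
uniformly in $t$ and $\beta$. To see this, approximate $\chi_{A_i}\Psi$ in $\mathcal L^1$ by step functions. We apply this to $\Psi=\Delta_i(\cdot,\gamma)$ and sum over $\gamma$, using the majorant $M$. We can therefore fix $\xi=\xi(\alpha)$, independent of $(v,\beta)$, such that (23) holds and, for all $i$,
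$$\max_{t\in I}\Big|\int_a^t\Big(\sum_\gamma\chi_{E_i}(t'-\gamma)\Delta_i(t'-\gamma,\gamma)-\alpha\beta_i\Phi_i(t')\Big)dt'\Big|\le\alpha^2. \tag{24}$$

*2. The control.* Define
$$\pi^\alpha(t)=\sum_{i,\gamma}\chi_{E_i}(t-\gamma)\,\pi_i(t-\gamma,\gamma),\qquad\rho^\alpha(t)=\sum_{i,\gamma}\chi_{E_i}(t-\gamma)\,\rho_i(\gamma),$$
and put $u^\alpha=\hat u+\pi^\alpha+\alpha v$. A shift of the summation index shows that $\rho^\alpha$ is $\hat\eta$-slow on $\mathbb R$ and that
$$\pi^\alpha[t]=\sum_{i,\gamma}\chi_{E_i}(t-\gamma)\,\Pi_i(t-\gamma,\gamma).$$

By (23), each of these sums has at most one nonzero term with $\gamma\in B_N$. The other terms together are bounded by
$$\Theta(t)=\sum_i\sum_{\gamma\notin B_N}\chi_{E_i}(t-\gamma)M(\gamma),\qquad\text{where }\ \sup\Theta=o(1),\quad\|\Theta\|_1=o(\alpha).$$
For small $\alpha$ it follows that $\rho^\alpha\le\hat\theta$, and that $u^\alpha$ satisfies the two asserted norm estimates. At most one term of $\pi^\alpha(t)$ comes from a core $F_i$, and all the others lie in $\mathbb V$. Thus (7) holds. The Lipschitz continuity of $f$ also gives
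$$f\big(t,\hat x[t],\hat u[t]+\pi^\alpha[t]\big)-\hat f(t)=\sum_{i,\gamma}\chi_{E_i}(t-\gamma)\Delta_i(t-\gamma,\gamma)+O(\Theta(t)). \tag{25}$$

*3. The state.* The controls $u^\alpha$ are uniformly bounded, and $\|u^\alpha-\hat u\|_1=O(\alpha)$. By Gronwall's lemma, the solution $x^\alpha$ of (2), (3) exists on $I$ for small $\alpha$, and $\|x^\alpha-\hat x\|_\infty=O(\alpha)$. It depends continuously on $(v,\beta)$, because $u^\alpha$ does so in $\mathcal L^1$.

Let $\varpi$ be a bounded modulus of continuity for the derivatives of $f$ and $C$ on a sufficiently large ball. For $\Psi=f$ and for $\Psi=C$,
$$\begin{aligned}\Psi(t,x^\alpha[t],u^\alpha[t])={}&\Psi\big(t,\hat x[t],\hat u[t]+\pi^\alpha[t]\big)+\hat\Psi_X(t)(x^\alpha-\hat x)[t]+\alpha\hat\Psi_U(t)v[t]\\&+O\big(\alpha\,\varpi(K\alpha+|\pi^\alpha[t]|)\big).\end{aligned} \tag{26}$$
Since $\pi^\alpha\to0$ in $\mathcal L^1$, the last term is $o(\alpha)$ in $\mathcal L^1$. By (24)–(26), the function $\tilde z=x^\alpha-\hat x-\alpha z$ satisfies
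$$\tilde z(t)=\int_a^t\hat f_X(t')\tilde z[t']\,dt'+o(\alpha)$$
uniformly in $t$. Gronwall's lemma gives $\|\tilde z\|_\infty=o(\alpha)$.

*4. The mixed constraint.* Let $t\in I$. Suppose first that $t-\gamma\in E_i$ for some $i$ and some $\gamma\in G_i$. Then $u^\alpha[t]=\hat u[t]+\Pi_i(t-\gamma,\gamma)+o(1)$. By (21),
$$C(t,x^\alpha[t],u^\alpha[t])\le-\delta_i+o(1)<0.$$

Otherwise no core contributes to $\pi^\alpha[t]$, so $\pi^\alpha[t]=(\rho^\alpha\hat v)[t]$. For a.e. such $t$, (15), (22) and (26) give
$$C(t,x^\alpha[t],u^\alpha[t])\le(1-\rho^\alpha(t)-\alpha)\,\hat C(t)-\tfrac12\hat\varepsilon\rho^\alpha(t)-\alpha\sigma+K\alpha\,\varpi(K\alpha+K\rho^\alpha(t))+o(\alpha).$$
The first term on the right is nonpositive. If $\rho^\alpha(t)\le\sqrt\alpha$, the last two terms are $o(\alpha)$ and are absorbed by $-\alpha\sigma$. If $\rho^\alpha(t)>\sqrt\alpha$, they are $O(\alpha)$ and are absorbed by $-\frac12\hat\varepsilon\rho^\alpha(t)$. All estimates are uniform, so (5) holds for small $\alpha$. □

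*Proof of Theorem 4.2.*

*Step 1: separation.* Let $\mathcal K$ be the convex cone of pairs $(v,y)$, where $v$ is a direction and $y$ is a finite nonnegative combination of effects of needles. With $z=Z(\hat f_Uv[\cdot]+y)$, define the affine map
$$\mathcal A(v,y)=\big(g_xz(b),\ \hat C+\hat C_Xz[\cdot]+\hat C_Uv[\cdot],\ \hat S+\hat S_xz,\ w_xz(b)\big)$$
from $\mathcal K$ into $\mathbb R\times\mathcal L^\infty(I,\mathbb R^p)\times\mathcal C(I,\mathbb R^l)\times\mathbb R^q$. We claim that some nonzero continuous functional $(\lambda_0,\mathfrak m,\zeta,\nu)$, with $\lambda_0,\mathfrak m,\zeta$ nonnegative, is nonnegative on $\mathcal A(\mathcal K)$.

If the convex cone of all vectors $w_xz(b)$ is not $\mathbb R^q$, a functional $(0,0,0,\nu)$ has this property. Assume therefore that this cone is $\mathbb R^q$. Let $\mathcal Z$ be obtained from $\mathcal A(\mathcal K)$ by adding arbitrary nonnegative elements to the first three components. The set $\mathcal Z$ is convex. It has interior points: the convex hull of finitely many elements of $\mathcal K$ is mapped by the last component onto a neighbourhood of $0$, and the other components are bounded on this hull.

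Suppose that $0\in\operatorname{int}\mathcal Z$. Then there are $\sigma>0$ and a simplex $\Sigma\subset\mathbb R^q$, with $0$ in its interior, such that $(-\sigma,-\sigma,-\sigma,\bar w)\in\mathcal Z$ for each vertex $\bar w$. If $q=0$, then $\Sigma$ is a point. Choose corresponding elements of $\mathcal K$. They involve finitely many needles, and by listing needles repeatedly we can make all coefficients at most $1$.

Affine interpolation gives a map $\Sigma\ni\bar w\mapsto(v,\beta)$ along which the first three components of $\mathcal A$ are at most $-\sigma$ and the last equals $\bar w$. Lemma 4.3 applies to its range. For small $\alpha$, uniformly on $\Sigma$,
$$g(x^\alpha(b))<g(\hat x(b)),\qquad S(t,x^\alpha(t))\le(1-\alpha)\hat S(t)-\alpha\sigma+o(\alpha)<0,\qquad w(x^\alpha(b))=\alpha\bar w+o(\alpha).$$
The continuous map $\bar w\mapsto\bar w-w(x^\alpha(b))/\alpha$ thus sends $\Sigma$ into itself. At a Brouwer fixed point, (4) holds. We obtain admissible pairs that contradict minimality.

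Hence $0\notin\operatorname{int}\mathcal Z$, and the separation theorem proves the claim.

Taking $(v,y)=0$ gives $\langle\mathfrak m,\hat C\rangle+\int d\zeta^*\hat S\ge0$. Both terms are nonpositive, so both vanish. Put
$$\Lambda(z)=(\lambda_0g_x+\nu^*w_x)z(b)+\langle\mathfrak m,\hat C_Xz[\cdot]\rangle+\int_Id\zeta^*\,\hat S_xz .$$
Since $\Lambda\circ Z$ is bounded on $\mathcal L^1$, there is $\lambda\in\mathcal L^\infty$ with
$$\Lambda(Zy)=\int_I\lambda^*y\,dt\qquad\text{for all }y\in\mathcal L^1. \tag{27}$$
Taking the pairs $(\pm v,0)$ and $(0,\Phi)$, we find, for all directions $v$ and all effects $\Phi$,
$$\int_I\lambda^*\hat f_U\,v[t]\,dt+\langle\mathfrak m,\hat C_Uv[\cdot]\rangle=0,\qquad\int_I\lambda^*\Phi\,dt\ge0. \tag{28}$$

*Step 2: the multiplier is a bounded function.* Let $E\subset I$ be Borel and put $\rho=W_{\hat\eta}\chi_E$. By (14),
$$\tfrac34\hat\varepsilon\chi_E\le-\rho\hat C-\hat C_U(\rho\hat v)[\cdot]\quad\text{a.e.}$$
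Also $0\le\langle\mathfrak m,-\rho\hat C\rangle\le\|\rho\|_\infty\langle\mathfrak m,-\hat C\rangle=0$. Applying $\mathfrak m=(\mathfrak m_1,\dots,\mathfrak m_p)$ and using (28) with $v=\rho\hat v$, we obtain
$$\tfrac34\hat\varepsilon\sum_{i=1}^p\langle\mathfrak m_i,\chi_E\rangle\le\int_I\lambda^*\hat f_U(\rho\hat v)[t]\,dt\le K\|\lambda\|_\infty\|\rho\|_1\le K\|\lambda\|_\infty\operatorname{meas}E .$$
Each set function $E\mapsto\langle\mathfrak m_i,\chi_E\rangle$ is therefore a measure with a density $\mu_i$ satisfying $0\le\mu_i\le K\|\lambda\|_\infty$. Simple functions are dense in $\mathcal L^\infty$, so $\mu$ represents $\mathfrak m$.

This proves (19) and the bound in (20). If $(\lambda_0,\lambda,\nu,\zeta)=0$, the bound gives $\mathfrak m=0$, which is impossible. If (10) holds and $(\lambda_0,\nu,\zeta)=0$, we evaluate the functional at $\mathcal A(v,0)$ with $v$ from Proposition 3.2(b). This again forces $\mathfrak m=0$. Thus (v) holds.

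The first relation in (28) now reads $\int\hat{\mathcal H}_Uv[t]\,dt=0$. Shifting the variable in each term gives (17).

For absolutely continuous $z$ vanishing on $t\le a$, relation (27) with $y=\dot z-\hat f_Xz[\cdot]$ becomes
$$\int_I\lambda^*\dot z\,dt=(\lambda_0g_x+\nu^*w_x)z(b)+\int_I\hat{\mathcal H}_X\,z[t]\,dt+\int_Id\zeta^*\,\hat S_xz .$$
Shift variables, insert $z(t)=\int_a^t\dot z$, and apply Fubini's theorem. As $\dot z\in\mathcal L^1$ is arbitrary, (16) holds a.e. We choose the representative of $\lambda$ given by (16).

*Step 3: a countable family of profiles.* For a profile put
$$D(\tau)=\sum_{\gamma:\ \tau+\gamma\in I}\lambda(\tau+\gamma)^*\Delta(\tau,\gamma).$$
For a needle, the second relation in (28) says that $\int_AD\,d\tau\ge0$. Every Borel subset of $A$ also defines a needle, so $D\ge0$ a.e. on $A$.

Call a profile *strict at* $\tau$ if (21) holds at $\tau$ for some $\delta>0$ and $R'<R$. Taking rational $\delta$ and $R'$, we see that $D(\tau)\ge0$ for a.e. $\tau\in I$ at which the profile is strict.

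Fix a countable dense set $\mathbb U_0\subset\mathbb U$. Let $\mathcal P$ consist of the profiles with $h(F)\subset\mathbb U_0$ and $\rho=W_\eta Q$, where $\eta\in(0,\hat\eta]$ is rational and $Q\ge0$ is finitely supported with rational values. The family $\mathcal P$ is countable. Hence a.e. $\tau\in I$ has both of the following properties:

* $D(\tau)\ge0$ for every profile in $\mathcal P$ that is strict at $\tau$;
* $\hat C\le0$ and $\hat C+\hat C_U\hat v[\cdot]\le-\hat\varepsilon$ at all points of $O(\tau)$.

*Step 4: the minimum condition.* Fix such a $\tau$. Let $\omega$ be as in (iii), with $v,\varepsilon$ from the definition of regularity.

We first arrange that $v=\hat v$ outside a finite set. Since $\omega-\hat u$ is summable, we have $c(t,\omega[t])+c_U(t,\omega[t])\hat v[t]\le-\hat\varepsilon/2$ outside a finite subset of $O(\tau)$. For large $N$, the cutoff
$$\vartheta(\tau+\gamma)=\min\{1,(2-|\gamma|_\Gamma/N)^+\}$$
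equals $1$ on this subset, and $|\vartheta(t)-\vartheta(t-s_j)|\le1/N$. Hence $v'=\vartheta v+(1-\vartheta)\hat v$ satisfies
$$c(t,\omega[t])+c_U(t,\omega[t])v'[t]\le-\min\{\varepsilon,\hat\varepsilon/2\}+K/N\quad\text{on }O(\tau).$$
We fix a large $N$, replace $v$ by $v'$, and decrease $\varepsilon$ accordingly.

Now let $N\to\infty$ anew, and let $\omega_N$ equal $\omega$ on $\tau+B_N$ and $\hat u$ elsewhere. Then $\omega_N-\omega\to0$ in $\ell^1$. For large $N$ we therefore have
$$c(t,\omega_N[t])+c_U(t,\omega_N[t])v[t]\le-\varepsilon/2\quad\text{on }O(\tau).$$
The positive part of $c(t,\omega_N[t])$ vanishes outside $\tau+B_{N+1}$ and is at most $K|\omega_N[t]-\omega[t]|$. We can thus choose finitely supported, rational-valued functions $Q_N\ge0$ on $\Gamma$, not identically zero, with
$$c(\tau+\gamma,\omega_N[\tau+\gamma])\le\tfrac18\varepsilon Q_N(\gamma)\quad(\tau+\gamma\in I),\qquad\sum_\gamma Q_N(\gamma)\to0 .$$

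Apply Lemma 3.3 with $\varepsilon/2$ and a common bound for $\omega,\hat u,\psi,v$. Decrease its constant $\eta$ to a rational number $\eta\le\hat\eta$. The weights $\rho_N(\tau+\gamma)=(W_\eta Q_N)(\gamma)$ are everywhere positive and tend to $0$ in $\ell^1$. For large $N$, (15) shows that $\tilde\omega_N=\omega_N+\rho_Nv$ satisfies
$$c(t,\tilde\omega_N[t])\le\tfrac18\varepsilon\rho_N(t)-\tfrac14\varepsilon\rho_N(t)<0\qquad\text{for all }t\in O(\tau).$$

Moreover, $\tilde\omega_N-\omega\to0$ in $\ell^1$, and $\tilde\omega_N=\hat u+\rho_N\hat v$ outside a finite set. For large $N$ we can therefore write $\tilde\omega_N(\tau+\gamma)=\hat u(\tau+\gamma)+\pi(\tau,\gamma)$ with a profile $(F,h,W_\eta Q_N)$ that is strict at $\tau$.

Move the finitely many values of $h$ into $\mathbb U_0$, by a total amount less than $1/N$ and so little that strictness is preserved. The new profile belongs to $\mathcal P$, so $D(\tau)\ge0$. This is (18) for a sequence of configurations whose $\ell^1$ distance from $\omega$ tends to zero. The uniform Lipschitz continuity of $H(t,\cdot)$ yields (18) for $\omega$.

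Finally, (iii) depends on $\tau$ only through its orbit, so it holds for a.e. $\tau\in\mathbb R$. □

We record the one-point condition in the setting of [11]. It no longer needs a rationality assumption.

**Corollary 4.4.** *In Theorem 4.2 let $\mathbb U=\mathbb R^m$, and let $C$ contain no delayed controls. Let $\mathcal U(t)$ be the closure of the set of $u\in\mathbb R^m$ at which $c(t,u)\le0$ and the $u$-gradients of the active components are positively linearly independent. Denote by $\hat u^{\,j,u}[t+s_j]$ the vector $\hat u[t+s_j]$ with its $j$th entry replaced by $u$. Then, for a.e. $t\in I$ and all $u\in\mathcal U(t)$ with $|u-\hat u(t)|<R$,*
$$\sum_{j=0}^d\chi_{[a,b-s_j]}(t)\Big(H\big(t+s_j,\hat u^{\,j,u}[t+s_j]\big)-H\big(t+s_j,\hat u[t+s_j]\big)\Big)\ge0. \tag{29}$$

*Proof.* By continuity we may assume positive linear independence at $u$. Gordan's theorem [18] and scaling give $v\in\mathbb R^m$ with $c(t,u)+c_u(t,u)v<0$. Replace $\hat u(t),\hat v(t)$ by $u,v$ at the single point $t$ of $O(t)$. The resulting configuration is regular, and (18) reduces to (29). □

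**Remark.** The preprint version of [11] states its theorem for weak minima, with $\lambda_0=1$, with $\mathcal H$ in place of $H$, and for all feasible values $u$. These features cannot be retained even without delays.

* A weak minimum gives information only about nearby values.
* Terminal constraints may force $\lambda_0=0$. By (v), one can take $\lambda_0=1$ when (10) holds and (4), (6) are absent.
* For $f=0$, $g=0$, $L=-u^4$, $C=u^2-1$ and $\hat u=1$, one has $\mu=2$, and $\mathcal H$ is smaller at $u=0$ than at $\hat u$.
* Example 6.3 shows that irregular comparison values must be excluded.

## 5 The integral minimum condition and commensurability

Let $R=\infty$. We ask for which controls $u$ the multipliers of Theorem 4.2 satisfy
$$\int_a^bH(t,u[t])\,dt\ \ge\ \int_a^bH(t,\hat u[t])\,dt . \tag{30}$$

Let $\mathcal D\subset\{s_1,\dots,s_d\}$ be such that $C$ contains no delayed controls other than $u(t-s)$ with $s\in\mathcal D$. Join two points of $I$ if their distance belongs to $\mathcal D$. We call the connected components of this graph *clusters*. The state delays and the remaining control delays are unrestricted.

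**Theorem 5.1.** *Let the hypotheses of Theorem 4.2 hold with $R=\infty$. Then (30) holds in each of the following cases.*

(a) *The control $u$ is regular, and the clusters have uniformly bounded cardinality. The latter is true if $\mathcal D$ is commensurate, in particular if $\#\mathcal D\le1$. It is also true if $\mathcal D=\{s,s'\}$ and $b-a<s+s'$.*

(b) *For some $\theta\in(0,\hat\theta]$, an $\mathcal L^\infty$-continuous path of strictly feasible controls joins $u$ to $\hat u+\theta\hat v$.*

(c) *The control $u$ is feasible, the set $\Omega$ is convex, and the components of $c(t,\cdot)$ are convex.*

*Proof.* In cases (a) and (b) we construct, for each $N\ge1$ and a.e. $\tau\in\mathbb R$, a regular summable modification $\omega$ on $O(\tau)$ such that, at $t=\tau+\gamma\in I$,
$$\omega[t]=u[t]\quad(\gamma\in B_{N-1}),\qquad|\omega[t]-\hat u[t]|\le Ke^{-\eta(|\gamma|_\Gamma-N)}\quad(\gamma\notin B_{N-1}). \tag{31}$$
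Here $K$ and $\eta>0$ are independent of $N$ and $\tau$.

This suffices. Let $P(t)=H(t,u[t])-H(t,\hat u[t])$ on $I$, and let $P=0$ elsewhere. Then (18) gives
$$\sum_{\gamma\in B_{N-1}}P(\tau+\gamma)\ge-K\sum_{\gamma\notin B_{N-1}}\chi_I(\tau+\gamma)\,e^{-\eta(|\gamma|_\Gamma-N)}.$$
Integrate over $\tau\in\mathbb R$, divide by $\#B_{N-1}$, and let $N\to\infty$. By (12), we get $\int P\,dt\ge0$.

(a) Let every cluster have at most $N_0$ points. Let $O_N$ be the union of the clusters that meet $\tau+B_N$, so that $O_N\subset\tau+B_{N+N_0}$. Put $\omega=u$ on $O_N$ and $\omega=\hat u$ on the rest of the orbit. Combine the directions belonging to $u$ and $\hat u$ in the same way. Apart from the fixed history, each constraint involves only one cluster. Thus $\omega$ is regular, and (31) holds with $\eta=1$.

If $\mathcal D\subset s_*\mathbb Z$ with $s_*>0$, each cluster has at most $1+(b-a)/s_*$ points.

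Now let $\mathcal D=\{s,s'\}$ with $s/s'$ irrational and $b-a<s+s'$. Regard $I$ as an arc of the circle $\mathbb R/(s+s')\mathbb Z$. The steps $t\mapsto t+s$ and $t\mapsto t-s'$ both become the same irrational rotation. Each cluster therefore lies in a run of consecutive iterates that stay in $I$. The complement of $I$ is a nonempty open arc, and by minimality and compactness finitely many of its preimages cover the circle. Hence the runs have bounded length.

(b) Let $u_\sigma$, $0\le\sigma\le1$, be the path, with $u_0=u$ and $u_1=\hat u+\theta\hat v$. Extend it by $u_\sigma=u$ for $\sigma\le0$ and by $u_\sigma=\hat u+\theta e^{1-\sigma}\hat v$ for $\sigma\ge1$. By (15) and compactness, there is $\delta>0$ with $c(t,u_\sigma[t])\le-\delta$ a.e., for each $\sigma\le2$. For small $\eta\le\min\{\hat\eta,1\}$ put
$$\sigma(\gamma)=\eta(|\gamma|_\Gamma-N),\qquad\omega(\tau+\gamma)=u_{\sigma(\gamma)}(\tau+\gamma).$$
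Only countably many values of $\sigma$ occur, so all essential bounds hold on a.e. orbit. Property (31) and summability follow.

Let $t=\tau+\gamma\in I$. If $\sigma(\gamma)\le2$, the uniform continuity of the path makes $|\omega[t]-u_{\sigma(\gamma)}[t]|$ uniformly small when $\eta$ is small. We fix $\eta$ so that $c(t,\omega[t])\le-\delta/2$ at these points. If $\sigma(\gamma)>2$, then $\omega[t]=\hat u[t]+(\rho\hat v)[t]$ with the $\eta$-slow weight $\rho(\tau+\gamma)=\theta e^{1-\sigma(\gamma)}$. Here (15) gives $c(t,\omega[t])<0$.

It remains to check regularity. Outside a finite set, $c(t,\omega[t])+c_U(t,\omega[t])\hat v[t]\le-\hat\varepsilon/2$. On that finite set the constraints are strict. A small positive multiple of $\hat v$ therefore shows that $\omega$ is regular.

(c) By (15) and convexity, the controls $(1-\sigma)u+\sigma(\hat u+\hat\theta\hat v)$ are strictly feasible for $0<\sigma\le1$. Apply (b) to them and let $\sigma\to0$. □

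Without mixed constraints every control is regular. Part (a) then gives, for our class of data, the integral condition of [4, 20]. With mixed constraints, the arithmetic restrictions in (a) are sharp.

**Theorem 5.2.** *Let $\mathcal D$ contain $s,s'$ with $s/s'$ irrational, and let $b-a\ge s+s'$. Then there is a problem (P) with autonomous polynomial data and the following properties. It has a unique global minimizer, whose control is strictly feasible. Some strictly feasible control violates (30) for every set of multipliers satisfying* (i), (ii), (iv) *and* (v).

*Proof.* Take $a=0$ and $\psi=0$. Minimize $\int_0^bu(t)^3dt$ subject to
$$\dot x=u,\qquad x(0)=0,\qquad x(b)=2b,$$
$$u(t)^2\ge1,\qquad u(t)u(t-s)\ge-\tfrac12,\qquad u(t)u(t-s')\ge-\tfrac12 .$$

The constraints force $u$ to have the same sign at almost all pairs of points of $I$ at distance $s$ or $s'$. On $[0,s+s')$, the sign is therefore invariant under rotation by $s$ modulo $s+s'$. This rotation is ergodic, so the sign is a.e. constant there. By $s$-periodicity it is a.e. constant on $I$. The terminal condition gives $u\ge1$ a.e. By Jensen's inequality, $\hat u\equiv2$ is the unique minimizer, and it is strictly feasible.

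Conditions (iv), (i) and (ii) give $\mu=0$ and $\lambda\equiv\nu=-12\lambda_0$. By (v) we may take $\lambda_0=1$, so that $H=u^3-12u$. The control $u\equiv-5$ is strictly feasible, and
$$H(-5)=-65<-16=H(2).\qquad\square$$

Thus (30) holds for all regular controls, in all problems on all intervals, exactly when $\mathcal D$ is commensurate. For two incommensurate delays and a given interval, it holds in all problems exactly when $b-a<s+s'$.

**Remark.** If $s/s'$ is rational, the problem in the last proof has infimum $-\infty$. Put $u=-M$ on a union of clusters of measure $M^{-2}$, restore the terminal condition by a constant value elsewhere, and let $M\to\infty$. Approximating the delays by commensurate ones can therefore change the problem completely.

## 6 Analytical examples

In the first two examples, $s_1/s_2$ is irrational and $I=[0,b]$ with $b=s_1+s_2$. Let $T$ be the rotation $Tt=t+s_1\bmod b$. The control is scalar, $\mathbb U=\mathbb R$, $f=0$ and $g=0$. The only constraint is
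$$\kappa\,u(t)-u(Tt)\le0\quad\text{a.e.} \tag{32}$$
This has the form (5) with two components. The first is $\kappa u(t-s_1)-u(t)$ for $t\ge s_1$, and the second is $\kappa u(t)-u(t-s_2)$ for $t\ge s_2$. Each is set equal to $-1$ at earlier times.

We examine $\hat u=0$. Here (16) gives $\lambda=0$, so (20) requires $\lambda_0>0$, and we normalize $\lambda_0=1$. If $\tilde\mu(t)$ denotes the multiplier of (32) at $t$, condition (17) reads
$$\hat L_u(t)+\kappa\tilde\mu(t)-\tilde\mu(T^{-1}t)=0. \tag{33}$$
For $\tau\in I\setminus\Gamma$, the orbit is $O(\tau)=\{T^j\tau:j\in\mathbb Z\}$.

**Example 6.1 (Finite modifications do not suffice).** Let $\kappa=\frac12$ and $L=u-u^2$. The direction $v\equiv1$ shows that $\hat u$ and all feasible configurations are regular. Condition (10) fails, since the two $u_0$-derivatives have opposite signs for $t\ge s_2$. Equation (33) holds with $\tilde\mu\equiv2$.

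No nonzero configuration of finite support is feasible. Its first nonzero value would be positive, and then all later values would be positive too. Thus $\hat u$ passes every test that changes finitely many points of an orbit.

However, consider the configuration
$$\omega(T^j\tau)=2^{1-j}\quad(j\ge0),\qquad\omega(T^j\tau)=0\quad(j<0).$$
It is a regular summable modification, and the sum (18) equals $4-\frac{16}3<0$. Theorem 4.2 shows that $\hat u$ is not a Pontryagin minimum.

**Example 6.2 (Linear independence does not replace regularity).** Let $\kappa=1$. Choose integers $0<n_1<n_2<\dots$ with $|1-e^{-2\pi \mathrm i n_js_1/b}|\le2^{-j}$, and put
$$L=u\sum_{j\ge1}2^{-j}\cos(2\pi n_jt/b).$$
A feasible control satisfies $u\circ T\ge u$, and both sides have the same integral. Hence $u\circ T=u$, so $u$ is constant and has cost $0$. Thus $\hat u=0$ is a global minimizer.

On an orbit the constraints are $\omega(T^j\tau)-\omega(T^{j+1}\tau)\le0$. Every finite family of them has linearly independent gradients. Nevertheless, (33) would force the $n_j$th Fourier coefficient of $\tilde\mu$ to have modulus at least $\frac12$ for all $j$. By the Riemann–Lebesgue lemma, not even an integrable multiplier exists.

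**Example 6.3 (Irregular comparison values).** This example has no delays and is of a kind familiar from the undelayed theory; cf. [5]. Minimize $-\int_0^1u\,dt$ subject to
$$\dot x=u,\qquad x(0)=0,\qquad u\,\big((u-1)^2+x^2\big)\le0 .$$
The constraint permits $u\le0$, and it permits $u=1$ when $x=0$. Since $\dot x=0$ a.e. on $\{x=0\}$, every admissible control is nonpositive a.e. So $\hat u=0$ is a global minimizer, and $\hat C_u=1$.

The multipliers are $\lambda_0=1$, $\lambda=0$ and $\mu=1$. The value $u=1$ is feasible along $\hat x=0$ but is not regular, and $H(1)=-1<0=H(0)$.

## 7 Conclusion

For continuously differentiable data and a regular optimal control, the minimum principle holds for arbitrary constant delays, also when delayed controls enter the mixed inequality constraints. The polynomial growth of the group generated by the control delays makes slowly varying weights summable. These weights give both the bound on the multiplier and the variations behind the minimum condition on orbits.

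Commensurability remains relevant for the integral form of the minimum condition, and only for the control delays that occur in the mixed constraints. We have not treated mixed equality constraints, nonsmooth data or free final time.
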